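\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Two-Stage Distributionally Robust Optimization with Mixed Integer Ambiguity Sets: Sharp Limits of the Dual Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many dual multipliers are needed to reformulate the worst-case expected value over a mixed integer ambiguity set, a model introduced by Lu and Zeng. A reformulation may lift the sample space arbitrarily and may use $s\le m+1$ copies of the recourse problem, where $m$ is the number of moments. If the moments must lie in one of $K$ disjoint polytopes interior to the range of the moment map, the minimum is exactly $(m+1-s)K$. Hence no ordinary dual is smaller than the enumeration of all integer assignments. For approximation we obtain sharp thresholds. One multiplier always gives the ratio $(m+1)/s$, and in the worst case over sets with $n$ binary variables, $2^n-1$ multipliers do no better. For the facility disruption set of Lu and Zeng, with cardinality parameters proportional to the number of sites, deleting the binary variables gives the ratio $10/9$. Any fixed improvement by an ordinary dual needs exponentially many multipliers, even if some of them are binary.
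\end{abstract}

\section{Introduction}
Distributionally robust optimization (DRO) evaluates a decision by its worst-case expected value (WCEV) over an ambiguity set. Most solution methods begin by dualizing that set. If it is described by $m$ moment constraints, two-stage DRO then becomes a two-stage robust problem with $m$ extra first-stage variables, the multipliers. Their number does not depend on how large or how non-convex the sample space is.

Lu and Zeng \cite{LZ} work from the primal perspective instead. This lets them treat \emph{mixed integer ambiguity sets}, in which binary variables select the moment constraints that hold, as may be appropriate when data sources disagree. They express the belief that duality cannot handle such sets.

Non-convexity alone does not justify this belief. The WCEV does not change when an ambiguity set is replaced by its convex hull. One can also dualize separately for each of the $K$ values of the binary vector, which takes $mK$ multipliers. The real issue is size. The binary variables could be moved into a lifted sample space, where non-convexity costs no multipliers, and one might hope to finish with a few well-chosen moment constraints. So we ask: \emph{how many multipliers does a mixed integer ambiguity set need?}

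In this paper, we answer this question for reformulations that use any number $s$ of copies of the recourse problem. Ordinary duals have $s=1$, and the finite primal program of \cite{LZ} has $s=m+1$. Section~\ref{sec:lit} gives the model and the related work. Section~\ref{sec:exact} shows that the exact answer is $(m+1-s)K$ for every set in a broad class. Section~\ref{sec:approx} shows that the best general approximation ratio is the same for one multiplier as for $K-1$. Section~\ref{sec:further} finds the corresponding threshold for the facility location set of \cite{LZ}, and treats reformulations tailored to one model. Section~\ref{sec:con} concludes.

\textbf{Notation}: We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $\one_F$ for the indicator of a set $F$, and $\delta_\xi$ for the unit mass at $\xi$. The set of distributions with at most $s$ atoms is $\mathcal D_s$.

\section{Related Research and Open Issues}\label{sec:lit}
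Consider the problem
\[
\mathbf{2\mbox{-}Stg\ DRO}:\quad \min_{x\in\mathcal X} f_1(x)+W\big(Q(x,\cdot)\big),\qquad W(Q)=\sup_{P\in\cP^I}E_P[Q],
\]
where $Q(x,\xi)$ is the recourse cost in scenario $\xi\in\Xi$. The mixed integer ambiguity set is
\begin{equation}\label{eq:PI}
\cP^I=\bigcup_{z\in\cZ}\cP(z),\qquad \cP(z)=\big\{P:\ E_P[\psi(\xi,z)]\in\Gamma(z)\big\}.
\end{equation}
Here $\cZ\subseteq\{0,1\}^n$, $P$ ranges over the distributions on $\Xi$, $\psi$ takes values in $\R^m$, and each $\Gamma(z)$ is a polyhedron. In \cite{LZ}, $\Gamma(z)=\{y:y\le\gamma(z)\}$. We allow general polyhedra so that a moment with two bounds is counted once.

For convex ambiguity sets, duality is well understood \cite{Shapiro,KSW}. Its reach is extended by \emph{lifting}, which represents a set by moment conditions on a larger sample space \cite{WKS,CSX}. Tractable surrogates have been constructed by reducing the dimension of moment information \cite{JCPS} and by relaxing sets that combine several data sources \cite{SSPK}. On the primal side, Lu and Zeng compute the WCEV over \eqref{eq:PI} either by a finite program with $m+1$ scenarios or by column generation with a bilevel pricing problem. Tian and Zeng \cite{TZ} carry the primal approach to further models. These works construct formulations. We know of no lower bound that applies to all dual formulations of \eqref{eq:PI}.

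The closest lower bounds come from extended formulations. Yannakakis \cite{Yan} related their size to matrix factorizations. Later work found approximation thresholds for small linear programs \cite{CLRS} and bounds on the number of integer variables \cite{CWZ}. Those results charge for inequalities, whereas a dual in DRO may have one inequality for every scenario. NP-hardness does not settle our question either, since the subproblem over scenarios is usually NP-hard already. Two issues thus remain.

\noindent$(i)$ Can lifting, or a few more copies of the recourse problem, avoid the enumeration of $\cZ$?\\
$(ii)$ If not, how well can a reformulation with few multipliers approximate the WCEV?

\section{Reformulating the WCEV Exactly}\label{sec:exact}
We suppress $x$ until Section~\ref{sec:tailor}. Two observations guide this section: $(i)$ for fixed $z$, dualizing one moment saves one atom in a worst-case distribution; $(ii)$ a cost function can probe the moment set of one $z$ while being almost zero on all later ones in a suitable order, so different values of $z$ cannot share multipliers.

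\subsection{Multipliers and Recourse Copies}
\begin{assumption}
The sample space $\Xi$ is a compact subset of a Euclidean space. For each $z\in\cZ$, the map $\psi(\cdot,z)$ is continuous and $\cP(z)\ne\emptyset$.
\end{assumption}
A \emph{cost function} is a bounded upper semicontinuous function on $\Xi$. We use the Richter--Rogosinski theorem in the following form \cite{Shapiro}. Given $P$, a cost function $Q$ and $r$ continuous moment functions, some $P'\in\mathcal D_{r+1}$ has the same $r$ moments as $P$ and satisfies $E_{P'}[Q]\ge E_P[Q]$.

\begin{definition}\label{def}
An \emph{$(s,M)$-reformulation} is a functional
\begin{equation}\label{eq:R}
R(Q)=\inf_{\beta\in\cB}\ \sup_{\nu\in\cN}\big\{E_\nu[Q]+g(\beta,\nu)\big\},
\end{equation}
where $\cN\subseteq\mathcal D_s$, the set $\cB\subseteq\R^M$ is convex, and each $g(\cdot,\nu):\cB\to\R\cup\{+\infty\}$ is convex. In a \emph{mixed 0-1} reformulation, some of the $M$ coordinates of $\beta$ are binary, and convexity is required only after they are fixed. A reformulation has \emph{ratio} $\kappa$ if $W(Q)\le R(Q)\le\kappa W(Q)$ for all cost functions $Q\ge0$. It is \emph{exact} if $R(Q)=W(Q)$ for all cost functions.
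\end{definition}

\begin{remark}
$(i)$ Substituting \eqref{eq:R} for $W$ gives a two-stage robust problem. Its master problem has $M$ extra variables, and its subproblem has $s$ copies of the recourse problem. We put no limit on the complexity of $\cB$, $\cN$ or $g$.

\noindent$(ii)$ All liftings are covered. Take any space $\Omega$, maps $\xi:\Omega\to\Xi$ and $\phi:\Omega\to\R^M$, and a condition $E[\phi(\omega)]\in C$. Its Lagrangian dual is a $(1,M)$-reformulation with
\[
g(\beta,\delta_{\xi'})=\sup\{\beta^\top(y-\phi(\omega)):\ y\in C,\ \xi(\omega)=\xi'\}.
\]
In particular, $\omega$ may contain $z$, and $\phi$ may contain products of $z$ with the original moment functions. \qed
\end{remark}

Our lower bounds use the sets of multipliers that certify a value $\alpha$, namely
\[
\cB_\alpha(Q)=\{\beta\in\cB:\ E_\nu[Q]+g(\beta,\nu)\le\alpha\ \ \forall\nu\in\cN\}.
\]
This set is non-empty if $R(Q)<\alpha$ and empty if $R(Q)>\alpha$. It shrinks as $Q$ grows. When there are no binary multipliers, convex weights $\lambda_i$ satisfy
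\begin{equation}\label{eq:conv}
\beta_i\in\cB_\alpha(Q_i)\ \ \forall i\quad\Longrightarrow\quad \textstyle\sum_i\lambda_i\beta_i\in\cB_\alpha\big(\sum_i\lambda_iQ_i\big).
\end{equation}
We first record what enumeration achieves.

\begin{prop}\label{prop:enum}
For each $s\in[m+1]$, the set $\cP^I$ has an exact $(s,(m+1-s)|\cZ|)$-reformulation.
\end{prop}
\begin{proof}
Since $\psi$ is bounded, we may assume that each $\Gamma(z)$ is compact. Let $t=m+1-s$. Let $\mathcal C_z$ be the set of pairs $(P,y)$ with $y\in\Gamma(z)$ and $E_P[\psi_i(\xi,z)]=y_i$ for $i>t$. It is convex and weakly compact. The Lagrangian below is affine in each of $(P,y)$ and $\beta_z$, and upper semicontinuous in $(P,y)$. So Sion's minimax theorem \cite{Sion} gives
\[
\sup_{P\in\cP(z)}E_P[Q]=\inf_{\beta_z\in\R^t}\ \sup_{(P,y)\in\mathcal C_z}\Big\{E_P[Q]+\sum_{i\le t}\beta_{z,i}\big(y_i-E_P[\psi_i(\xi,z)]\big)\Big\}.
\]
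For fixed $y$, only $s-1$ moments of $P$ are constrained, so we may restrict $P$ to $\mathcal D_s$. Now take the maximum over $z$. It commutes with the infimum because the blocks $\beta_z$ are separate. The result has the form \eqref{eq:R}, where $g(\beta,\nu)$ is the supremum of the last sum over all $(z,y)$ with $(\nu,y)\in\mathcal C_z$.
\end{proof}

\subsection{The Smallest Exact Reformulation}
In this subsection the binary variables change only the bounds on the moments, as in both examples of \cite{LZ}. Thus $\cP^I=\{P:E_P[\psi]\in\Gamma\}$ with $\Gamma=\bigcup_z\Gamma(z)$.

We call distinct points $\gamma^1,\dots,\gamma^K\in\Gamma$ a \emph{set of peaks} if there are $\rho>0$ and a non-empty open set $C\subseteq\R^m$ such that
\[
c^\top(y-\gamma^k)\le0\qquad\forall k\in[K],\ c\in C,\ y\in\Gamma\text{ with }\|y-\gamma^k\|\le\rho .
\]
That is, they are all local maximizers on $\Gamma$ of the same open family of linear functions.

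\begin{theorem}\label{thm:exact}
Suppose that $\Gamma$ has a set of $K$ peaks in the interior of $\psi(\Xi)$, and let $s\in[m]$. Then every exact $(s,M)$-reformulation has $M\ge(m+1-s)K$.
\end{theorem}

In the spirit of \cite{Yan}, we first turn a reformulation into a matrix of low rank. Let $\mathcal H$ be the set of cost functions $h$ with $W(h)\le0$. Let $\mathcal S$ be the set of distributions in $\cP^I$ with exactly $s+1$ atoms.

\begin{lem}\label{lem:fact}
If an exact $(s,M)$-reformulation exists, there is a linear space $V$ of real functions on $\mathcal H$, with $\dim V\le M$, that has the following property. For every $P\in\mathcal S$ with atoms $\xi_0,\dots,\xi_s$, there are non-negative measures $\pi_0,\dots,\pi_s$ and $f_0,\dots,f_s\in V$ such that
\begin{equation}\label{eq:fact}
\sum_l\pi_l=P,\qquad \pi_l(\{\xi_l\})=0,\qquad \sum_lf_l=0,\qquad f_l(h)\ge\int h\,d\pi_l\quad\forall h\in\mathcal H .
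\end{equation}
\end{lem}
\begin{proof}
Fix $\eps\in(0,1]$ and a finite set $\mathcal G\subseteq\mathcal H$ containing the zero function. Choose $\beta_h\in\cB_\eps(h)$ for $h\in\mathcal G$, and translate coordinates so that $\beta_0=0$. For $P=\sum_jp_j\delta_{\xi_j}\in\mathcal S$, consider the linear program in $a_l\in\R$, $\phi_l\in\R^M$ and $\pi_{lj}\ge0$ $(j\ne l)$:
\[
\min\Big\{\sum_la_l:\ a_l+\phi_l^\top\beta_h\ge\sum_{j\ne l}\pi_{lj}h(\xi_j)\ \ \forall l,\ \forall h\in\mathcal G,\quad \sum_l\phi_l=0,\quad \sum_{l\ne j}\pi_{lj}=p_j\ \ \forall j\Big\}.
\]
It is feasible, and $h=0$ forces $a_l\ge0$.

\smallskip\noindent\textit{Claim}: Its optimal value is at most $\eps$.

\noindent\textit{Proof of Claim}: By linear programming duality, the value equals $\sum_jp_jq_j$ for some $q\in\R^{s+1}$, $\beta\in\R^M$ and convex weights $(\lambda_{lh})_{h\in\mathcal G}$ that satisfy
\[
\sum_h\lambda_{lh}\beta_h=\beta\quad\forall l,\qquad q_j\le h_l(\xi_j)\quad\forall j\ne l,\qquad\text{where } h_l=\sum_h\lambda_{lh}h .
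\]
By \eqref{eq:conv}, $\beta\in\cB_\eps(h_l)$ for every $l$. Define $Q(\xi_j)=q_j$. Elsewhere let $Q$ be a constant below all $q_j$ and all values of all $h_l$. Then $Q$ is a cost function, and $Q\le h_l$ except possibly at $\xi_l$. Every $\nu\in\cN$ misses some $\xi_l$, so $E_\nu[Q]\le E_\nu[h_l]$ for that $l$. Hence $\beta\in\cB_\eps(Q)$, and $\sum_jp_jq_j\le W(Q)=R(Q)\le\eps$. \hfill$\square$

\smallskip
Take an optimal solution and put $\pi_l=\sum_{j\neq l}\pi_{lj}\delta_{\xi_j}$. Put $f_l(h)=\phi_l^\top\beta_h$ on $\mathcal G$ and $f_l(h)=0$ elsewhere. Then \eqref{eq:fact} holds, except that the inequality holds only on $\mathcal G$ and up to $\eps$. That inequality and $\sum_lf_l=0$ give $|f_l(h)|\le\sup|h|+s$. The matrix of all values $f_l(h)$, with rows $(P,l)$ and columns $h$, has rank at most $M$.

Let $\mathcal G$ increase to $\mathcal H$ and let $\eps\to0$. By Tychonoff's theorem, all the numbers $\pi_{lj}$ and $f_l(h)$, for all $P$, converge along a common subnet. The limit satisfies \eqref{eq:fact}, and its minors of order $M+1$ vanish. Let $V$ be its row space.
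\end{proof}

Two consequences of \eqref{eq:fact} will be used:
\begin{equation}\label{eq:cons}
|f_l(h)|\le\max_j|h(\xi_j)|,\qquad\text{and}\qquad E_P[h]=0\ \Longrightarrow\ f_l(h)=\int h\,d\pi_l .
\end{equation}
The first follows from $\int h\,d\pi_l\le f_l(h)\le-\sum_{l'\ne l}\int h\,d\pi_{l'}$. The second follows by summing the inequalities over $l$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
After shrinking $C$ and renumbering the peaks, we have $c^\top\gamma^1<\dots<c^\top\gamma^K$ for all $c\in C$. Choose a basis $c_1,\dots,c_m$ of $\R^m$ in $C$. For $k\in[K]$, $i\in[m]$ and $\mu\in(0,1]$, let
\[
h_{k,i,\mu}(\xi)=\min\big\{c_i^\top(\psi(\xi)-\gamma^k),\ \ \mu\big(\rho-\|\psi(\xi)-\gamma^k\|\big)\big\}.
\]
This is a concave function of $\psi$ that is non-positive on $\Gamma$. By Jensen's inequality it belongs to $\mathcal H$. These functions are uniformly bounded.

Fix $k$. The neighborhood of $\gamma^k$ on which the first term is the minimum shrinks as $\mu\to0$. We get around this by using the finite dimension of $V$. The functions
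\[
(i,\mu)\longmapsto f(h_{k,i,\mu})-c_i^\top d,\qquad (f,d)\in V\times\R^m,
\]
form a finite-dimensional space. Hence there is a finite set $T_k\subset[m]\times(0,1]$ such that any of them that vanishes on $T_k$ vanishes everywhere. Choose an open ball $U_k\subseteq\psi(\Xi)$ around $\gamma^k$ so small that, whenever $\psi(\xi)\in U_k$,
\begin{itemize}
\item[(a)] $h_{k,i,\mu}(\xi)=c_i^\top(\psi(\xi)-\gamma^k)$ for all $(i,\mu)\in T_k$;
\item[(b)] $c_i^\top(\psi(\xi)-\gamma^{k'})>0$ for all $i\in[m]$ and $k'<k$.
\end{itemize}
Consider any $P\in\mathcal S$ with $E_P[\psi]=\gamma^k$ and all atoms in $\psi^{-1}(U_k)$. For each $l$, call $(f,d)=\big(f_l,\int(\psi-\gamma^k)\,d\pi_l\big)$ a \emph{$k$-pair}. By (a) and \eqref{eq:cons}, a $k$-pair satisfies
\begin{equation}\label{eq:diag}
f(h_{k,i,\mu})=c_i^\top d
\end{equation}
on $T_k$, and therefore for all $(i,\mu)$. By (b), $|h_{k',i,\mu}|=O(\mu)$ on the atoms of $P$ when $k'<k$. So \eqref{eq:cons} also gives
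\begin{equation}\label{eq:off}
\lim_{\mu\to0}f(h_{k',i,\mu})=0\qquad\forall k'<k .
\end{equation}

\noindent\textit{Claim}: The vectors $d$ of the $k$-pairs span a space $D$ of dimension at least $t=m+1-s$.

\noindent\textit{Proof of Claim}: Otherwise $\dim D^\perp\ge s$. Choose $e_0,\dots,e_s\in D^\perp$ with zero sum such that any $s$ of them are independent and $\gamma^k+e_j\in U_k$. Let $P$ be uniform on scenarios $\xi_j$ with $\psi(\xi_j)=\gamma^k+e_j$. Some $\pi_l$ is non-zero. Its vector $d$ is a non-trivial combination of $s$ of the $e_j$. So $d$ is a non-zero element of $D\cap D^\perp$, which is impossible. \hfill$\square$

\smallskip
For every $k$, choose $k$-pairs $(f_{k,r},d_{k,r})$, $r\in[t]$, with independent vectors $d_{k,r}$. Form the matrix with entries $f_{k,r}(h_{k',i,\mu})$, rows $(k,r)$ and columns $(k',i)$. Its rank is at most $M$, and its entries are bounded by \eqref{eq:cons}. Take a limit point as $\mu\to0$. It is block triangular by \eqref{eq:off}, and its $K$ diagonal blocks have rank $t$ by \eqref{eq:diag}. Hence $M\ge Kt$.
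\end{proof}

\begin{cor}\label{cor:exact}
Suppose that one of the following holds.\\
$(i)$ The sets $\Gamma(z)$ are pairwise disjoint polytopes in the interior of $\psi(\Xi)$.\\
$(ii)$ $\Gamma(z)=\{y:y\le\gamma(z)\}$, each $\gamma(z)$ is in the interior of $\psi(\Xi)$, and $\gamma(z)\not\le\gamma(z')$ for $z\ne z'$.\\
Then for each $s\in[m+1]$ the least $M$ in an exact $(s,M)$-reformulation is $(m+1-s)|\cZ|$.
\end{cor}
\begin{proof}
In case $(i)$, a generic linear function has a unique maximizer on each polytope. These maximizers do not move under small changes of the function, so they are peaks. In case $(ii)$, $\Gamma$ coincides with $\Gamma(z)$ near $\gamma(z)$, so the points $\gamma(z)$ are peaks for the open positive orthant. Apply Theorem~\ref{thm:exact} and Proposition~\ref{prop:enum}.
\end{proof}

\begin{example}
Let $\Xi=[0,1]^m$, and let the mean of each coordinate lie in one of two disjoint closed intervals inside $(0,1)$. This applies the disjunction in Example~1 of \cite{LZ} to every coordinate. An ordinary dual needs exactly $m2^m$ multipliers. With $m$ recourse copies, $2^m$ are still needed. With $m+1$ copies, as in the finite program of \cite{LZ}, none is needed. \qed
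\end{example}

\section{From Exact to Approximate Reformulations}\label{sec:approx}
We return to the general set \eqref{eq:PI}. The intuitions here are: $(i)$ a worst-case distribution has at most $m+1$ atoms, so some $s$ of them carry a fraction $s/(m+1)$ of its cost; $(ii)$ with too few multipliers, a reformulation cannot distinguish a whole distribution from a mixture of small pieces of many distributions.

\subsection{A Reformulation with One Multiplier}
For $\nu\in\mathcal D_s$, let $w(\nu)=\sup\{\lambda\ge0:\ \lambda\nu\le P\text{ for some }P\in\cP^I\}$. For $s=1$ this is the maximal mass function of classical moment theory \cite{KS}.

\begin{theorem}\label{thm:one}
For every set \eqref{eq:PI} and $s\in[m+1]$, the $(s,1)$-reformulation
\[
R(Q)=\inf_{\beta\ge0}\ \sup_{\nu\in\mathcal D_s:\,w(\nu)>0}\Big\{E_\nu[Q]+\beta\Big(\frac{m+1}{s}-\frac1{w(\nu)}\Big)\Big\}
\]
has ratio $(m+1)/s$.
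\end{theorem}
\begin{proof}
Let $Q\ge0$. Since $w(\nu)E_\nu[Q]\le W(Q)$, the choice $\beta=W(Q)$ gives $R(Q)\le\frac{m+1}sW(Q)$.

For the other inequality, it suffices to prove $R(Q)\ge E_P[Q]$ for $P=\sum_{j=0}^mp_j\delta_{\xi_j}\in\cP^I$. By repeating atoms we may assume that all $p_j>0$. Let $J_0,\dots,J_m$ be the cyclic intervals of length $s$ in $\{0,\dots,m\}$. Put $\lambda_i=\sum_{j\in J_i}p_j$ and $\nu_i=\lambda_i^{-1}\sum_{j\in J_i}p_j\delta_{\xi_j}$. Then $w(\nu_i)\ge\lambda_i$, so
\[
P=\sum_i\frac{\lambda_i}s\,\nu_i\qquad\text{and}\qquad\sum_i\frac{\lambda_i}s\cdot\frac1{w(\nu_i)}\le\frac{m+1}s .
\]
Averaging over the $\nu_i$ with weights $\lambda_i/s$ shows that the supremum is at least $E_P[Q]$ for every $\beta\ge0$.
\end{proof}

\begin{remark}
$(i)$ For $s=1$, the theorem replaces $\cP^I$ by the single moment inequality $E_P[1/w(\delta_\xi)]\le m+1$. The weight is often explicit. Suppose that $\Gamma(z)=\{y:y\le\gamma(z)\}$ with $\gamma(z)>0$, that $\psi\ge0$, and that $\psi(\xi^0,\cdot)=0$ for some scenario $\xi^0$. Putting all remaining mass on $\xi^0$ gives
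\[
1/w(\delta_\xi)=\min_{z\in\cZ}\max\big\{1,\ \max_i\psi_i(\xi,z)/\gamma_i(z)\big\}.
\]
$(ii)$ In \cite{LZ}, almost sure feasibility is tested by checking whether the WCEV of a non-negative violation function is zero. Any finite ratio preserves this test. So one multiplier handles feasibility exactly, however large $\cZ$ is. \qed
\end{remark}

\subsection{Limits on the Strength of Additional Multipliers}
We use Lov\'asz's colorful Helly theorem (see \cite{Barany}). Take $M+1$ finite families of convex sets in $\R^M$, each family having empty intersection. Then one can choose one set from each family so that the chosen sets have empty intersection.

\begin{lem}\label{lem:helly}
Let $Q\ge0$ be a cost function. Let $F_1,\dots,F_K\subseteq\Xi$ be non-empty sets, not necessarily distinct, with at most $L$ elements each. Suppose that the ratio $\kappa$ is achieved by\\
$(i)$ an $(s,M)$-reformulation with $M<K$, or\\
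$(ii)$ a mixed 0-1 $(s,M)$-reformulation with $M<K/(2L^s)$.\\
Then there are $J_t\subseteq F_t$ with $|J_t|\le s$ whose union $J$ satisfies $\kappa W(Q\one_J)\ge\min_tW(Q\one_{F_t})$.
\end{lem}
\begin{proof}
Suppose not. Choose $\alpha$ above all the values $\kappa W(Q\one_J)$ and below $\min_tW(Q\one_{F_t})$. Write $\cB(F)=\cB_\alpha(Q\one_F)$. Then $\cB(F_t)=\emptyset$ for all $t$, whereas every selection $(J_t)_t$ has
\begin{equation}\label{eq:sel}
\textstyle\bigcap_t\cB(J_t)\supseteq\cB(J)\ne\emptyset .
\end{equation}
Each $\nu\in\cN$ has at most $s$ atoms in $F_t$. Hence, for fixed $t$, the intersection of $\cB(J_t)$ over all choices of $J_t$ equals $\cB(F_t)=\emptyset$. In case $(i)$, the colorful Helly theorem contradicts \eqref{eq:sel}.

In case $(ii)$, let there be $p$ binary multipliers and $M'=M-p$ continuous ones. Encode each non-empty $J_t$ by an $s$-tuple from $[L]$. Selections are then words in $[A]^K$ with $A=L^s$. Fix the binary multipliers. Let $\mathcal J$ be the set of words for which $\bigcap_t\cB(J_t)$ has a point with those binary values. By the colorful Helly theorem, no projection of $\mathcal J$ on $M'+1$ coordinates is onto.

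We bound the density of such a set by the induction of Karpovsky and Milman \cite{KM}, and show that it is at most $2^{M'}(1-\frac1{2A})^K$. This is clear for $K=0$. Let $\mathcal J'$ consist of the prefixes of length $K-1$ with at least one extension in $\mathcal J$, and $\mathcal J''$ of those with all $A$ extensions. Then $|\mathcal J|\le(A-1)|\mathcal J'|+|\mathcal J''|$. The set $\mathcal J'$ satisfies the hypothesis with $M'$. The set $\mathcal J''$ satisfies it with $M'-1$, and is empty if $M'=0$. The bound follows because $1-\frac1A+\frac1{2A}=1-\frac1{2A}$.

The $2^p$ sets $\mathcal J$ thus cover at most a fraction $2^{M-K/(2A)}<1$ of the words. This contradicts \eqref{eq:sel}.
\end{proof}

\begin{theorem}\label{thm:threshold}
For all $m,n\ge1$ and $\eps\in(0,1)$, there is a set \eqref{eq:PI} with $m$ moment inequalities and $n$ binary variables for which every $(s,M)$-reformulation has ratio at least
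\[
\frac{m+1}{s\,(\lfloor M/2^n\rfloor+1)}-\eps .
\]
In particular, $M<2^n$ forces a ratio of at least $(m+1)/s-\eps$. This last bound also holds for mixed 0-1 reformulations with $M<2^{n-1}/(m+1)^s$.
\end{theorem}
\begin{proof}
Let $\eta=\eps/(2m+1)$. Scenarios are pairs $(v,j)\in\{0,1\}^n\times\{0,\dots,m\}$. For $z\in\{0,1\}^n$, define $\cP(z)$ by
\[
P(j=i)+\eta^{-1}E_P\big[\|v-z\|_1\big]\le\eta\qquad\forall i\in[m].
\]
The moment functions are affine in the binary vector $z$. Put $Q(v,0)=1$ and $Q(v,i)=1/\eta$ for $i\in[m]$, and let $F_z=\{z\}\times\{0,\dots,m\}$. Placing mass $\eta$ on each $(z,i)$ and the rest on $(z,0)$ gives $W(Q\one_{F_z})\ge m+1-m\eta$.

Under any $P\in\cP(z)$, each scenario of $F_z$ contributes at most $1$ to $E_P[Q]$. The other scenarios have total mass at most $\eta^2$ and contribute at most $\eta$. So $W(Q\one_J)\le\sigma+\eta$ whenever $J$ has at most $\sigma$ elements in every $F_z$.

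List every $F_z$ exactly $\lfloor M/2^n\rfloor+1$ times and apply Lemma~\ref{lem:helly}$(i)$. With $\sigma=s(\lfloor M/2^n\rfloor+1)$, we obtain
\[
\kappa\ge\frac{m+1-m\eta}{\sigma+\eta}\ge\frac{m+1}\sigma-(2m+1)\eta .
\]
For mixed 0-1 reformulations, list every $F_z$ once and apply Lemma~\ref{lem:helly}$(ii)$ with $L=m+1$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:one} and~\ref{thm:threshold} show that the best ratio guaranteed for all sets with $m$ moments and $n$ binary variables is exactly $(m+1)/s$ throughout the range $1\le M<2^n$. For $s=1$ and a single value of $z$, the bound $(m+1)/(M+1)$ is analogous to the estimate of Gluskin and Litvak \cite{GL} on the asymmetry of polytopes with few vertices. \qed
\end{remark}

\section{Further Investigations on Specific Models}\label{sec:further}
The set in Theorem~\ref{thm:threshold} was designed to be hard, and Definition~\ref{def} asks for a guarantee on all cost functions. This section shows that exponential bounds survive the removal of either feature.

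\subsection{A Sharp Threshold for Facility Location with Disruptions}
There are $n$ sites, and $u_i=1$ means that site $i$ is disrupted. The sample space is $\mathcal U=\{u\in\{0,1\}^n:\sum_iu_i\le k\}$. For $0<a<b<1$, let
\begin{equation}\label{eq:FL}
\cP^{mI}=\Big\{P:\ E_P[u]\le\gamma(z)=b\one-(b-a)z\ \text{ for some }z\in\{0,1\}^n,\ \textstyle\sum_iz_i\ge z^0\Big\}.
\end{equation}
Every site fails with probability at most $b$, and at least $z^0$ sites fail with probability at most $a$. The mixed integer set in the numerical study of \cite{LZ} is \eqref{eq:FL} with $a=0.4$ and $b=0.8$. Its additional bounds $E_P[u_i]\ge0.4(1-z_i)$ exclude no distribution, because $z_i$ can be raised to $1$ when they fail.

That study uses small fixed values of $k$ and $z^0$. We let both grow with $n$, and define
\[
\kappa^*=\Big(\frac ab+b-a\Big)^{-1}.
\]
We have $\kappa^*>1$, since $1-1/\kappa^*=(1-a/b)(1-b)$. For $a=0.4$ and $b=0.8$, $\kappa^*=10/9$.

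\begin{theorem}\label{thm:FL}
Fix $a,b$ and $\eps\in(0,1)$. Let $n=2r$, $z^0=r$ and $br\le k\le r$.\\
$(i)$ The dual of the convex set $\{P:E_P[u]\le b\one\}$ is a $(1,n)$-reformulation of ratio $\kappa^*$.\\
$(ii)$ There are $c\in(0,1)$ and $n_0$, depending only on $a,b,\eps$, with the following property. If $n\ge n_0$ and $c^s\ge n^{-1/2}$, then every mixed 0-1 $(s,M)$-reformulation of ratio $\kappa^*-\eps$ has $M>\exp(c^sn)$.\\
$(iii)$ For some $s=O(\log n)$, there is an $(s,0)$-reformulation of ratio $1+\eps$.
\end{theorem}
\begin{proof}
$(i)$ By linear programming duality, $R(Q)$ is the WCEV over the convex set, so $R\ge W$. Let $Q\ge0$, let $P$ attain $R(Q)$, and let $v$ maximize $Q$ on $\mathcal U$. The distribution
\[
P'=\frac ab\,P+(b-a)\,\delta_v+(1-1/\kappa^*)\,\delta_0
\]
has means at most $b$ on the sites disrupted in $v$, and at most $a$ on the others. There are at least $r$ others. Hence $P'\in\cP^{mI}$, and $W(Q)\ge E_{P'}[Q]\ge R(Q)/\kappa^*$.

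\smallskip
$(ii)$ We construct many groups of scenarios. Each group supports almost all of a feasible distribution, but no choice of $s$ scenarios per group can carry much more than mass $1/\kappa^*$. We identify scenarios with sets of sites. Let $\rho\in(0,a/4]$ be a small constant, and put
\[
\eta=\frac{\rho^3}{10},\quad \theta=(1-\rho)b,\quad \tau=\lceil1/\eta\rceil,\quad c=\frac{\eta^2\theta^\tau}{12(\tau+1)},\quad K=\lceil\exp(2c^sn)\rceil .
\]
Throughout, $n$ is large in terms of $a,b,\rho$. Fix a set $S$ of $N=r+\lceil\rho r\rceil$ sites, so that $n/2\le N\le n$.

\smallskip\noindent\textit{Claim 1}: There are sets $v^{t,j}\subseteq T_t\subseteq S$, for groups $t\in[K]$ and $j\in[n]$, with these properties.
\begin{itemize}
\item[(a)] For each $t$, $|T_t|\le r$, and each site lies in at most $(b+\eta)n$ of the sets $v^{t,j}$.
\item[(b)] Let $I$ be the intersection of at most $\tau s$ of the sets $v^{t,j}$, with $I=S$ if none is used. Then $I\ne\emptyset$, and every set $v$ from an unused group satisfies $\big||v\cap I|-\theta|I|\big|\le\eta|I|$.
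\end{itemize}
\noindent\textit{Proof of Claim 1}: Put each site of $S$ in $T_t$ with probability $1-\rho$. Then put each site of $T_t$ in $v^{t,j}$ with probability $b$. All choices are independent. For a sum $X$ of $d$ independent Bernoulli variables, we use Hoeffding's bound $\Pr[\pm(X-EX)>\eta d]\le e^{-2\eta^2d}$ and Chernoff's bound $\Pr[X<EX/2]\le e^{-EX/8}$.

We have $(1-\rho+\eta)N\le(1-\rho^2+2\eta)r+1\le r$. So (a) fails with probability at most $K(n+1)e^{-\eta^2n}$, which tends to zero because $2c<\eta^2$.

In (b), the sites of $S$ lie in $I$ independently, each with probability at least $\theta^{\tau s}$. Given $I$, they lie in $v$ independently with probability $\theta$. So one choice of the sets fails with probability at most
\[
e^{-\theta^{\tau s}N/8}+2e^{-\eta^2\theta^{\tau s}N}\le3e^{-\eta^2\theta^{\tau s}n/2}.
\]
Since $c^sn\ge\sqrt n$, we have $\ln(Kn+1)\le3c^sn$. The number of choices is therefore at most
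\[
(Kn+1)^{\tau s+1}\le\exp\big(3(\tau+1)^sc^sn\big)\le\exp\big(\eta^2\theta^{\tau s}n/4\big).
\]
Thus (b) fails with probability at most $3\exp(-\eta^2\theta^{\tau s}n/4)\le3e^{-\sqrt n}$. \hfill$\square$

\smallskip
Let $k_0=\lceil br\rceil\le k$. Property (b) with $I=S$ gives $0\le k_0-|v^{t,j}|\le2\rho^2r$. Within each group, enlarge the sets to size exactly $k_0$ by using the sites outside $S$ in cyclic order. There are at least $r/2$ such sites, so each is used at most $4\rho^2n+1\le an$ times per group. Let $F_t\subseteq\mathcal U$ consist of the enlarged sets of group $t$.

Spread mass $b/(b+\eta)$ equally over these $n$ sets and put the rest on the scenario $0$. By (a), the means are at most $b$ on $T_t$ and at most $a$ on the remaining sites, of which there are at least $r$. Hence
\begin{equation}\label{eq:whole}
W(\one_{F_t})\ge b/(b+\eta)\qquad\forall t\in[K].
\end{equation}

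\noindent\textit{Claim 2}: If $J=\bigcup_tJ_t$ with $J_t\subseteq F_t$ and $|J_t|\le s$, then
\begin{equation}\label{eq:part}
W(\one_J)\le b+(a+\rho)\Big(\frac1{\theta-\eta}-1\Big).
\end{equation}
\noindent\textit{Proof of Claim 2}: We may assume that the $J_t$ are disjoint. Fix $P\in\cP^{mI}$. Call group $t$ \emph{heavy} if $P(J_t)>\eta$, and \emph{light} otherwise. Let $H$ and $\Lambda$ be the sums of $P(J_t)$ over the heavy and the light groups. For $i\in S$, let $\ell(i)$ be the mass of the scenarios in the light sets $J_t$ that disrupt $i$.

The heavy sets $J_t$ contain at most $\tau s$ scenarios. Let $I$ be the set of sites in $S$ disrupted by all of them. Then $H+\ell(i)\le b$ on $I$. Averaging over $I$ and using (b) gives
\begin{equation}\label{eq:heavy}
H+(\theta-\eta)\Lambda\le b .
\end{equation}

Now average over $S$. By (b), the mean $\bar\ell$ of $\ell$ is at least $(\theta-\eta)\Lambda$. Also by (b), two scenarios from different groups share at most $(\theta+\eta)^2N$ sites of $S$. So the mean of $\ell^2$ is at most
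\[
\sum_{t\text{ light}}P(J_t)^2+(\theta+\eta)^2\Lambda^2\le\eta+(\theta+\eta)^2\Lambda^2,
\]
and the variance of $\ell$ is at most $5\eta$. At most $r$ sites have $E_P[u_i]>a$. Hence $\ell\le a$ on at least a fraction $\rho/2$ of $S$, and Chebyshev's inequality gives
\[
(\theta-\eta)\Lambda\le\bar\ell\le a+\sqrt{10\eta/\rho}=a+\rho .
\]
By \eqref{eq:heavy}, $P(J)=H+\Lambda\le b+(1-\theta+\eta)\Lambda$. Together these prove \eqref{eq:part}. \hfill$\square$

\smallskip
As $\rho\to0$, the right side of \eqref{eq:whole} tends to $1$ and that of \eqref{eq:part} tends to $1/\kappa^*$. Fix $\rho$ so that their quotient exceeds $\kappa^*-\eps$. Since $s\le\ln n$ and $c^sn\ge\sqrt n$, we have $\exp(c^sn)<K/(2n^s)$. Lemma~\ref{lem:helly}$(ii)$, with $Q=1$ and $L=n$, now rules out $M\le\exp(c^sn)$.

\smallskip
$(iii)$ We adapt the sampling argument of \cite{Alt,LY}. Let $\eta=\eps a/2$, and take the least $s$ with $ne^{-2\eta^2(s-1)}<\eta$. Put $g=0$. Let $\cN$ consist of all $\nu\in\mathcal D_s$ with $E_\nu[u]\le\gamma(z)+2\eta\one$ for some admissible $z$. For such $\nu$, the distribution $(\nu+\eps\delta_0)/(1+\eps)$ lies in $\cP^{mI}$. So $R(Q)\le(1+\eps)W(Q)$ for $Q\ge0$.

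Conversely, fix $P\in\cP^{mI}$. Let $v$ maximize $Q$, and put $D=Q(v)-Q\ge0$. Let $\hat P$ be the empirical distribution of $s-1$ independent draws from $P$. By Markov's inequality, $(1-\eta)E_{\hat P}[D]\le E_P[D]$ with probability at least $\eta$. By Hoeffding's bound, $E_{\hat P}[u]\le E_P[u]+\eta\one$ with probability greater than $1-\eta$. When both hold, $\nu=\eta\delta_v+(1-\eta)\hat P$ lies in $\cN$ and has $E_\nu[Q]\ge E_P[Q]$. Hence $R\ge W$.
\end{proof}

\begin{remark}
$(i)$ Deleting the binary variables is thus asymptotically optimal among all ordinary duals of subexponential size. With polynomially many multipliers, $\Theta(\log n)$ recourse copies are necessary and sufficient for any fixed ratio strictly between $1$ and $\kappa^*$.

\noindent$(ii)$ For $k=\lceil br\rceil$, part $(ii)$ holds even if the guarantee is required only for uncapacitated facility location costs, with arbitrary non-negative service costs. Indeed, the proof uses only indicators $\one_F$ of sets of scenarios with exactly $k$ disruptions. Open all sites. For each $v\in F$, create a client of unit demand who is served at cost $0$ from the sites in $v$ and at cost $1$ from the others. That client pays $1$ exactly when $u=v$, so the recourse cost is $\one_F(u)$. \qed
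\end{remark}

\subsection{An Extension to Reformulations Tailored to One Model}\label{sec:tailor}
We now let $\cB$, $\cN$ and $g$ be designed for one two-stage model. They may depend on all its data, but not on the decision $x$.

\begin{prop}
There is a two-stage model with $n+1$ binary first-stage variables, a linear recourse problem of size $O(n)$, and an ambiguity set with $n$ binary variables, for which the following holds. If a $(1,M)$-reformulation satisfies $W\le R\le\kappa W$ on the functions $Q(x,\cdot)$, $x\in\mathcal X$, for some $\kappa<2$, then $M\ge2^{n/2}-1$.
\end{prop}
\begin{proof}
Let $\xi=(v,j)$ and $x=(y,e)$ range over $\{0,1\}^n\times\{0,1\}$. For $z\in\{0,1\}^n$, define $\cP(z)$ by $E_P[v]=z$ and $E_P[j]=1/2$. Let $Q((y,0),\cdot)$ be the indicator of $j\equiv y^\top v\pmod2$, and let $Q((y,1),\cdot)$ be the indicator of $v=y$. Their WCEVs are $1/2$ and $1$.

The function $Q$ is computed by $O(n)$ AND and NOT gates. Describe an AND gate by $\max\{0,q_1+q_2-1\}\le q\le\min\{q_1,q_2\}$ and a NOT gate by $q=1-q_1$. For binary inputs this system has a unique solution. Minimizing its output is therefore a linear recourse problem with value $Q$, in which $x$ and $\xi$ appear only on the right-hand side.

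Fix $\alpha\in(\kappa/2,1)$ and choose $\beta_y\in\cB_\alpha(Q((y,0),\cdot))$. For fixed $(v,j)$, the convex hull of $\{\beta_y:y^\top v\equiv j\}$ lies in $\cB_\alpha(\one_{\{(v,j)\}})$. Since $s=1$, a point in the hulls for both $j=0$ and $j=1$ would lie in $\cB_\alpha(Q((v,1),\cdot))$, which is empty. So for each $v$, some affine function on $\R^M$ has sign $(-1)^{y^\top v}$ at every $\beta_y$. Their values form a matrix of rank at most $M+1$. By Forster's theorem \cite{Forster}, a real matrix with the sign pattern of a Hadamard matrix of order $2^n$ has rank at least $2^{n/2}$.
\end{proof}

\section{Conclusions}\label{sec:con}
In this paper, we have given a precise form and a proof to the belief that mixed integer ambiguity sets call for the primal perspective. Under the conditions of Corollary~\ref{cor:exact}, enumeration is the smallest exact reformulation for every number of recourse copies. For approximation, a simple convex surrogate is already optimal among ordinary duals of subexponential size, both in the general worst case and for facility disruptions. None of the bounds needs a complexity assumption.

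The bounds concern reformulations whose multipliers are specified in advance. They do not limit methods that create multipliers as values of $z$ are discovered, such as the algorithm of \cite{LZ}. Two questions remain for future research: the best ratio when $|\cZ|\le M<(m+1-s)|\cZ|$, and the corresponding thresholds for mixed integer Wasserstein sets.

\end{document}
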